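# The Ladder Number Governs Flexible Accuracy in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible accuracy, introduced by Bansal, Chunduru, Data and Prabhakaran, lets a differentially private mechanism answer with the value of a statistic on most of its input. Their theorem for histogram-based statistics drops $O(t\epsilon^{-1}\log(1/\delta))$ records. Here $t$ is the number of buckets, which is exponential in the dimension of the data.

We replace $t$ by a parameter $\rho\le t$ of the statistic, its *ladder number*, which is often exponentially smaller. Every statistic can be released exactly after dropping $O(\rho\epsilon^{-1}\log(nN/\delta))$ of the $n$ records, where $N\le(n+1)^\rho$ bounds the number of possible answers. For every mergeable statistic and $\delta<1/n$, dropping $\min\{n,\rho\}$ records is necessary. For separative statistics, which include arbitrary combinations of sums, extrema and spans, a second mechanism drops $\widetilde O(\rho/\epsilon^2)$ records. At constant $\epsilon$, this determines the optimal distortion of each mergeable separative statistic up to logarithmic factors.

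## 1 Introduction

Differential privacy (DP) [DMNS06] limits the influence of one record on a published answer. It is hard to reconcile with statistics such as the maximum, which one record can change completely. Bansal et al. [BCDP21] proposed to judge such answers by *flexible accuracy*: an answer is acceptable if it is correct for the data after a few records have been dropped.

Their main mechanism applies to every histogram-based statistic [BCDP21, Theorem 5]. It rounds the data to $t$ buckets, removes a random number of records from each bucket, and evaluates the statistic on the rest. For $(\epsilon,\delta)$-DP it drops
$$O\!\left(\frac t\epsilon\log\frac1\delta\right)\tag{1}$$
records. For data in $[0,B)^d$ and rounding error $\beta$, one has $t=\lceil B\sqrt d/2\beta\rceil^d$. The guarantee is therefore vacuous unless the dimension is at most logarithmic in the number of records.

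**Motivating the ladder number.** The bound (1) is the same for all statistics, and it is optimal for the maximum over $t$ buckets. The reason is that the maximum of a nonempty subset names a member of that subset. If every value is rare, a private mechanism can name none of them, and must drop everything.

The same argument applies to any list of records on which a statistic behaves like a maximum, in the sense that its value on a subset identifies the subset's last member. We call such a list a *ladder*. Many statistics on exponentially large domains have only short ladders. We show that these statistics can be released with few dropped records.

### 1.1 Our Contributions

- *Definitions:* We assign a ladder number $\rho(f)$ to every statistic $f$ (Definition 3). It never exceeds the number of buckets, and it can be finite on an infinite domain.

- *Mechanisms:* Theorem 1 replaces $t$ in (1) by $\rho(f)$, and $\log(1/\delta)$ by $\log(nN/\delta)$, for every statistic. Corollary 1 gives the resulting improvement of [BCDP21, Theorems 5 and 6]. Theorem 2 removes the dependence on $N$ for separative statistics. It also releases several of them on one *common* subset, at a cost nearly additive in their ladder numbers.

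- *Lower bounds:* Theorem 3 shows that the ladder number is a lower bound for each mergeable statistic. It also shows that the term $\rho\epsilon^{-1}\log(1/\delta)$ in Theorem 1 cannot be reduced in general.

### 1.2 The Maximum Is the Only Obstacle

A statistic is *mergeable* if its value on a union of two datasets is determined by its values on the two parts. Such statistics can be the sum in any commutative monoid. In general they offer no metric, no subtraction, and no evident way to add noise. Nevertheless, one number controls their distortion.

> **Informal result.** Let $\epsilon$ be constant and $\delta=n^{-2}$. Consider a mergeable statistic with ladder number $\rho\le n$, on inputs of at most $n$ records. The least number of records that a private mechanism must be allowed to drop lies between $\rho$ and $O(\rho^2\log n)$. If the statistic is separative, it lies between $\rho$ and $O(\rho\log^6n)$.

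**Significance of the new bounds.** On the grid $[b]^d$, we can release the exact size, mean, covariance, bounding box and affine hull of a single subset that omits $\widetilde O(d^2+db)$ records. The bound (1) is $O(b^d\log n)$. Composing separate private releases would not give this guarantee, since each release could be explained by a different subset.

Our mechanisms depend on $f$, and we do not claim that they are computationally efficient. When $\rho$ is close to $t$, the bound (1) can be better than ours. We leave open the quadratic gap for general mergeable statistics, and whether $\epsilon^{-2}$ in Theorem 2 can be replaced by $\epsilon^{-1}$.

### 1.3 Related Work and Paper Organization

**Related work.** Fang, Dong and Yi [FDY22] and Linder et al. [LRSS25] privately return a number between the smallest and largest values of a function on large subsets of the input. Afzali, Ashtiani and Smith [AAS26] return a point in the convex hull of these values for a vector-valued function. The last two results hold for untrusted black boxes. However, their answers need not be close to the value on any one subset, as flexible accuracy requires.

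Our first mechanism uses the noisy size cutoff of [LRSS25] and the depth score of [AAS26], without the convex hull. It samples by an exponential mechanism [MT07] restricted to positive scores, as in [BNS16]. The new step is to prove that an *actual value* of the statistic has large depth.

For the linear span in dimension $d$, Kaplan et al. [KMMST25] miss $\widetilde O(d^2/\epsilon)$ vectors. Moran and Yan [MY26] miss $O(d\epsilon^{-1}\log(n/\delta))$, using a general exponential mechanism with a rank penalty. Their bound is better than ours for the span alone. Our second mechanism has an analogous penalty. It must also hide records that visibly change the answer, which a vector already in the span does not do. We know of no earlier characterization of the distortion of general mergeable statistics.

In an abelian group, ladders are dissociated sets. Bounds on subset sums in terms of such sets are standard [LY11, Bed23], and Lemma 3(a) is a version for monoids. Other borrowed tools are credited where they are used.

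**Paper organization.** Section 2 recalls flexible accuracy. Section 3 introduces ladders and their properties. Section 4 presents the mechanisms and the lower bounds. The proofs are collected in Section 5.

## 2 Flexible Accuracy

A *histogram* is a finite multiset over a ground set $\mathcal G$, and $+$ denotes multiset union. We treat the copies in a histogram as distinct *records*, so subsets and disjointness refer to records. A *$p$-sample* retains each record independently with probability $p$. A *statistic* is a deterministic map $f$ from histograms to a set $\mathcal A$. We assume throughout that $f$ is not constant, $0<\epsilon\le1$ and $0<\delta\le1/2$.

Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(\mathcal E)\le e^\epsilon Q(\mathcal E)+\delta$ for every event $\mathcal E$, and likewise with $P,Q$ interchanged. A mechanism is $(\epsilon,\delta)$-DP if its outputs on $\mathbf x$ and $\mathbf x+g$ are $(\epsilon,\delta)$-close for all $\mathbf x$ and $g$. We write $\mathrm{TV}$ for total variation distance.

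**Definition 1.** A mechanism for $f$ *drops at most $m$ records* on $\mathbf x$ if its output always belongs to
$$\{f(\mathbf x'):\mathbf x'\subseteq\mathbf x,\ |\mathbf x'|\ge|\mathbf x|-m\}.$$

In the terminology of [BCDP21], a mechanism is $(\alpha,\beta,0)$-accurate if its output is always within distance $\beta$ of the value of $f$ on some (random) input at distortion at most $\alpha$ from $\mathbf x$. The distortion $\partial_{\rm drop}$ is the fraction of records dropped. The distortion $\partial^\eta_{\rm drmv}$ also permits moving the remaining records, at an extra cost of $\eta$ times the largest move. Thus Definition 1 is $(m/|\mathbf x|,0,0)$-accuracy for $\partial_{\rm drop}$.

The *metric sensitivity* $\Delta_f(\beta)$ is the supremum of the distance between the values of $f$ on two histograms whose normalizations are within $\infty$-Wasserstein distance $\beta$.

## 3 The Ladder Number

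### 3.1 Defining the Ladder Number

**Definition 2.** Write $A\equiv A'$ if $f(A+C)=f(A'+C)$ for every histogram $C$. The statistic $f$ is

- *mergeable* if $f(A)=f(A')$ implies $A\equiv A'$;
- *separative* if $A+2g\equiv A'+2g$ implies $A+g\equiv A'+g$, for all $g\in\mathcal G$.

The relation $\equiv$ is preserved by addition. Its equivalence classes can therefore be added, and $f(A)$ depends only on the class of $A$. Separativity is a standard weakening of cancellation in commutative monoids; see [AGOP98].

**Definition 3 (Ladder number).** A histogram $L$ *exchanges* $g\in\mathcal G$ if $A+g\equiv A'$ for some $A,A'\subseteq L$, which may overlap. A *ladder* is a sequence in which no term is exchanged by the histogram of its predecessors. The *ladder number* $\rho(f)$ is the supremum of the lengths of ladders.

A ladder cannot contain two equivalent elements, so $\rho(f)\le|\mathcal G|$. If $f$ is a function of another statistic $f'$, then every ladder for $f$ is one for $f'$, so $\rho(f)\le\rho(f')$.

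### 3.2 Properties of Ladders

We will need ladders for other relations as well. A *covering relation* $L\vdash g$ is a relation between histograms and elements that is preserved when $L$ grows. Its ladders and its ladder number are defined as above, with "covers" in place of "exchanges". A subsequence of a ladder is again a ladder.

**Lemma 1.** *Let $\vdash$ have ladder number at most $\lambda$. The following are covering relations.*

*(a) "A $p$-sample of $L$ covers $g$ with probability at least $1/2$." Its ladder number is at most $2\lambda/p$.*

*(b) "$L$ has $J$ pairwise disjoint, possibly empty, subsets that each cover $g$." Its ladder number is at most $J\lambda$.*

A maximal ladder in a dataset covers all the other records. For privacy, the records that do the covering must be covered too. The next lemma arranges this at a cost of a factor of two.

**Lemma 2.** *Let $\vdash$ have ladder number at most $\lambda$. Every histogram $\mathbf x$ has disjoint subsets $K,D$ such that $|K|+|D|\le2\lambda$ and $K\setminus\{g\}\vdash g$ for every record $g\in\mathbf x\setminus D$.*

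The last lemma concerns the exchange relation. One particular exchange may apply to an exponentially small fraction of subsets. Part (b) shows that, even so, a random subset often admits some exchange.

**Lemma 3.** *(a) The subsets of a histogram of size $n$ lie in at most $(n+1)^{\rho(f)}$ classes.*

*(b) If $S$ is a uniformly random subset of a histogram $C$, then for every $g\in\mathcal G$,*
$$\Pr[S+g\equiv S'\text{ for some }S'\subseteq C]\ \ge\ \Pr[S\text{ exchanges }g].$$

We prove these lemmas in Section 5.1.

### 3.3 Examples

All of the following statistics are mergeable.

1. **Sums.** Let $f(\mathbf x)=\sum_{g\in\mathbf x}\phi(g)$, where $\phi(g)\in\{-U,\dots,U\}^k$. This is separative by cancellation. Distinct subsets of a ladder have distinct sums, since otherwise the last term of their symmetric difference would be exchanged. Hence $2^\rho\le(2\rho U+1)^k$, and $\rho=O(k\log(2kU))$.

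2. **Closures.** Let $f$ apply a closure operator to the support. Then $2g\equiv g$, so $f$ is separative. The closures of the prefixes of a ladder strictly increase. Thus $\rho\le d+1$ for the affine hull in dimension $d$, and $\rho\le db$ for the bounding box in $[b]^d$. If records are hyperedges on $v$ vertices, then $\rho\le v-1$ for the partition into connected components.

3. **Capped cuts.** For hyperedges on $v$ vertices, let $f$ list the sizes of all cuts, each capped at $c$. This is not separative for $c\ge2$. Suppose that $c$ disjoint subsets of $L$ each connect the vertices of $g$. Then every cut crossed by $g$ has already reached the cap, so $L+g\equiv L$. Lemma 1(b) gives $\rho\le c(v-1)$.

## 4 Mechanisms That Exploit Short Ladders

We describe mechanisms that are $(O(\epsilon),O(\delta))$-DP when $\epsilon\le1/6$. The theorems follow by dividing $\epsilon$ and $\delta$ by an absolute constant.

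**Estimating the size.** Both mechanisms begin in the same way. Put $r=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ and $s=2r+3$. Draw $\xi\in\{-r,\dots,r\}$ with probability proportional to $e^{-\epsilon|\xi|}$, and set
$$\hat n=|\mathbf x|+r+2+\xi.$$
Adjacent values of $\xi$ have probability ratio at most $e^\epsilon$, and each endpoint has probability at most $\delta$. So $\hat n$ is $(\epsilon,\delta)$-DP.

Call a histogram *admissible* if its size is in $[\hat n-s,\hat n]$. Both $\mathbf x$ and $\mathbf x+g$ are admissible for every $\hat n$ that either can produce. By adaptive composition [DR14], it suffices to prove privacy for fixed $\hat n$ and admissible neighbors.

For accuracy we may assume $\hat n\le2|\mathbf x|$. Otherwise $|\mathbf x|<s$, and dropping the whole input is within the claimed bounds.

### 4.1 A Private Mechanism for Any Histogram-Based Statistic

The first mechanism prefers answers that remain valid after any small set of records is deleted.

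> **Algorithm 1: Depth Mechanism**
>
> **Parameters:** $\epsilon,\delta,\hat n$ and $\rho=\rho(f)$. **Input:** An admissible histogram $\mathbf x$.
>
> 1. Set $\hat N=\min\{|\mathcal A|,(\hat n+1)^\rho\}$, $R=\lceil\epsilon^{-1}\ln(1+\hat N/\delta)\rceil$, $J=5R+3\lceil\log_2\hat n\rceil$ and $\ell=\hat n-s-8J\rho-R$.
> 2. Say that $Z\subseteq\mathbf x$ *blocks* $y\in\mathcal A$ if no subset of $\mathbf x\setminus Z$ of size at least $\ell$ has value $y$. Let $\operatorname{depth}(\mathbf x,y)$ be the minimum of $R$ and the sizes of all sets that block $y$.
> 3. Return $y$ with probability proportional to $W_{\mathbf x}(y)=e^{\epsilon\operatorname{depth}(\mathbf x,y)}-1$.

**Theorem 1.** *Let $f$ be any statistic with $\rho=\rho(f)<\infty$. There is an $(\epsilon,\delta)$-DP mechanism for $f$ that, on every input of size $n\ge1$, drops at most*
$$O\!\left(\frac\rho\epsilon\log\frac{nN}\delta\right)\text{ records},\qquad N=\min\{|\mathcal A|,(n+1)^\rho\}.$$

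We prove Theorem 1 in Section 5.2. When $nN\le\delta^{-O(1)}$, the bound is exactly (1) with $\rho$ in place of $t$.

Let $\mathrm{buc}$ round each point of $[0,B)^d$ to one of $t=\lceil B\sqrt d/2\beta\rceil^d$ bucket centers, moving it by at most $\beta$.

**Corollary 1.** *Let $f$ be any statistic over $[0,B)^d$, and put $\rho=\rho(f\circ\mathrm{buc})$. Then $\rho\le t$. There is an $(\epsilon,\delta)$-DP mechanism that, on inputs of size $n$, is $(\alpha,\Delta_f(\beta),0)$-accurate for $\partial_{\rm drop}$ and $(\alpha+\eta\beta,0,0)$-accurate for $\partial^\eta_{\rm drmv}$, where*
$$\alpha n=O\!\left(\frac\rho\epsilon\log\frac{nN}\delta\right).$$

*Proof.* Points in the same bucket are equivalent for $f\circ\mathrm{buc}$, so $\rho\le t$. Apply Theorem 1 to $f\circ\mathrm{buc}$, or return its value if it is constant. Every output is $f(\mathrm{buc}(\mathbf x'))$ for a subset $\mathbf x'$ omitting at most $\alpha n$ records. Since $\mathrm{buc}$ moves each record of $\mathbf x'$ by at most $\beta$, both guarantees follow. $\square$

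### 4.2 A Near-Optimal Mechanism for Separative Statistics

When $N$ is large, Theorem 1 is quadratic in $\rho$. The second mechanism avoids counting answers. It uses random deletions as noise, and selects the records that this noise can hide.

Let $\nu_{L,q}$ be the distribution of the class of $L$ after each record is deleted independently with probability $q$. For a measure $\nu$ on classes, let $\nu^g$ be its image under adding $g$.

**Definition 4.** $L$ *masks* $g$ if $\mathrm{TV}(\nu_{L,1/2},\nu_{L,1/2}^g)\le1/2$. The ladder number of this relation is denoted by $\mu(f)$.

Masking is a covering relation, because adding an independent summand cannot increase total variation distance.

**Lemma 4.** *If $f$ is a function of separative statistics $f_1,\dots,f_k$, and $\bar\rho=\sum_a\rho(f_a)<\infty$, then $\mu(f)=O(\bar\rho\log(2\bar\rho))$.*

We prove Lemma 4 in Section 5.3.

Fix an integer $J$ and $0<q\le1/2$. Write $L\vdash_qg$ if $L$ has $J$ disjoint subsets such that a $2q$-sample of each masks $g$ with probability at least $1/2$. Let $\Psi_q(F)$ be the length of the longest $\vdash_q$-ladder made of distinct records of $F$. By Lemma 1,
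$$0\le\Psi_q(F)\le J\mu(f)/q.\tag2$$
Removing a term from a ladder leaves a ladder, and an uncovered element extends a ladder. Hence
$$\Psi_q(F+g)-\Psi_q(F)\in\{0,1\},\quad\text{and if it is }0\text{ then }F\vdash_qg.\tag3$$
A penalty on $\Psi_q$ therefore makes an unhidden record unlikely to be selected.

> **Algorithm 2: Select-and-Thin Mechanism**
>
> **Parameters:** $\epsilon,\delta,\hat n$ and $\mu=\mu(f)$. **Input:** An admissible histogram $\mathbf x$.
>
> 1. Set $T=\lceil\log_{4/3}\hat n\rceil$, $\Lambda=\lceil\ln(T/\delta)\rceil$, $\theta=e^{-\Lambda}$, $\kappa=\lceil T\Lambda/\epsilon^2\rceil$, $J=3600\Lambda$ and $h=16\kappa J\mu\Lambda$. Put $X_1=\mathbf x$.
> 2. For $j=1,2,\dots$, as long as $n_j:=(3/4)^{j-1}\hat n\ge2h$:
>    - Set $q_j=h/n_j$. Assign the records of $X_j$ independently and uniformly to parts $X_{j1},\dots,X_{j\kappa}$.
>    - Independently for each $i$, select $F_{ji}\subseteq X_{ji}$ with probability proportional to $\theta^{\Psi_{q_j}(F_{ji})}$.
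>    - Put $X_{j+1}=X_j\setminus\bigcup_iF_{ji}$.
> 3. Delete each record of each $F_{ji}$ independently with probability $q_j$. Let $\mathbf x'$ consist of the selected records that survive.
> 4. Return $f(\mathbf x')$ if $|\mathbf x|-|\mathbf x'|\le2h(T+1)$. Otherwise return $f(\mathbf x)$.

**Theorem 2.** *Let $f$ be any function of separative statistics $f_1,\dots,f_k$, such as their tuple, and let $\bar\rho=\sum_a\rho(f_a)<\infty$. There is an $(\epsilon,\delta)$-DP mechanism for $f$ that, on every input of size $n\ge1$, drops at most*
$$O\!\left(\frac{\bar\rho\log(2\bar\rho)}{\epsilon^2}\log^5\frac n\delta\right)$$
*records. For an arbitrary statistic, the same bound holds with $\mu(f)$ in place of $\bar\rho\log(2\bar\rho)$.*

We prove Theorem 2 in Section 5.4.

### 4.3 Lower Bounds

Let $m^*(f)$ be the least $m$ such that some $(\epsilon,\delta)$-DP mechanism drops at most $m$ records on every input of size at most $n$.

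Call $g_1,\dots,g_\sigma$ a *strict ladder* if, for histograms supported on these elements, the value of $f$ determines the largest index present. The empty histogram has index $0$. For a mergeable statistic with $2g\equiv g$ for all $g$, every ladder is strict. This includes the maximum, the support and all closures.

**Theorem 3.** *(a) If $f$ is mergeable and $\delta<1/n$, then $m^*(f)\ge\min\{n,\rho(f)\}$.*

*(b) Suppose $f$ has a strict ladder of length $\sigma$ and $\delta\le(\epsilon/3\sigma)^2$. Put $u=\lfloor\ln(1/\delta)/2\epsilon\rfloor$. If $n\ge\sigma u$, then $m^*(f)\ge\sigma u$.*

We prove Theorem 3 in Section 5.5. Part (a), together with Theorems 1 and 2, gives the informal result of Section 1.2. Part (b) shows that (1) is optimal for the maximum over $t$ buckets when $\delta\le(\epsilon/3t)^2$. An improvement of (1) in this range must therefore depend on the statistic.

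### 4.4 Choosing the Parameters

For constant $\epsilon$ and $\delta=n^{-2}$, Section 3.3 gives the following numbers of dropped records. In each row, all the quantities are exact for one common subset.

| Statistic | Bound (1) | This work |
|---|---|---|
| Size, mean, covariance, bounding box and affine hull in $[b]^d$ | $O(b^d\log n)$ | $\widetilde O(d^2+db)$, by Theorem 2 |
| Degrees and components of a hypergraph on $v$ vertices | $O(2^v\log n)$ | $\widetilde O(v)$, by Theorem 2 |
| All cuts of such a hypergraph, capped at $c$ | $O(2^v\log n)$ | $O(c^2v^2\log n)$, by Theorem 1 |

For very small $\delta$, it is convenient to fix the dropped fraction $\alpha$. Theorem 1 gives $\delta=nNe^{-\Omega(\epsilon\alpha n/\rho)}$, whereas [BCDP21] gives $\delta=\epsilon e^{-\Omega(\epsilon\alpha n/t)}$. For example, take $\epsilon=n^{-1/4}$ and $\alpha=n^{-1/2}$. Then we obtain $\delta=e^{-\Omega(n^{1/4}/\rho)}$ whenever $\rho=o(n^{1/8}/\sqrt{\log n})$, regardless of the number of buckets.

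## 5 Proofs

### 5.1 Proofs of Lemmas 1–3 – Properties of Ladders

**Proof of Lemma 1.** Both relations are preserved when $L$ grows. The two bounds adapt the sampling argument of [KKT95] and the greedy layering used in [KMMST25].

(a) Take a ladder of length $M$ for the new relation, and draw a $p$-sample of its terms. The sampled terms that are not covered by their sampled predecessors form a $\vdash$-ladder. Each term belongs to it with probability at least $p/2$. Hence $Mp/2\le\lambda$.

(b) Scan a ladder for the new relation while maintaining $J$ piles, initially empty. Some pile fails to cover the next term; append the term to that pile. Each pile remains a $\vdash$-ladder, so it has at most $\lambda$ terms. $\square$

**Proof of Lemma 2.** Call a nonempty $C\subseteq\mathbf x$ *self-covering* if $C\setminus\{g\}\vdash g$ for every $g\in C$. Let $L\subseteq\mathbf x$ be maximal among the sets with no self-covering subset.

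Every nonempty subset of $L$ has a record that the rest of that subset does not cover. Remove such records from $L$ one at a time, and reverse the order. This arranges $L$ as a ladder, so $|L|\le\lambda$.

By maximality, for each $g\in\mathbf x\setminus L$ there is a self-covering set $C_g\subseteq L\cup\{g\}$, and it contains $g$. Let $L'=L\cap\bigcup_gC_g$. For each $l\in L'$, choose $g(l)$ with $l\in C_{g(l)}$. Set
$$K=L'\cup\{g(l):l\in L'\},\qquad D=L\setminus L'.$$
Then $|K|+|D|\le2|L|$. A record $g\notin L$ is covered by $C_g\setminus\{g\}\subseteq L'$. A record $l\in L'$ is covered by $C_{g(l)}\setminus\{l\}\subseteq K\setminus\{l\}$. $\square$

**Proof of Lemma 3.** A family $\mathcal F$ of sets *shatters* $U$ if every subset of $U$ has the form $S\cap U$ with $S\in\mathcal F$. We use Pajor's lemma [Paj85]: a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.

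(a) Give the records weights $2^1,\dots,2^n$. Let $\mathcal F$ consist of the lightest subset in each class. Suppose $\mathcal F$ shatters a set $U$ with $|U|>\rho(f)$.

An ordering of $U$ is not a ladder, so $U$ has distinct subsets $A\equiv A'$. Say that $A$ is the heavier one. Choose $S\in\mathcal F$ with $S\cap U=A$. Then $(S\setminus U)\cup A'$ is equivalent to $S$ and lighter, a contradiction. Therefore $|\mathcal F|\le\sum_{i\le\rho(f)}\binom ni\le(n+1)^{\rho(f)}$.

(b) Let $\mathcal F$ consist of the $S\subseteq C$ for which $S+g$ is equivalent to no subset of $C$. Suppose $\mathcal F$ shatters $U$, and $A+g\equiv A'$ with $A,A'\subseteq U$. Choose $S\in\mathcal F$ with $S\cap U=A$. Then $S+g\equiv(S\setminus U)\cup A'$, a contradiction.

Thus no shattered set exchanges $g$. By Pajor's lemma, at least $|\mathcal F|$ subsets of $C$ fail to exchange $g$. Dividing by $2^{|C|}$ and taking complements proves (b). $\square$

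### 5.2 Proof of Theorem 1 – The Depth Mechanism

The main step is to find one value that survives every small deletion.

**Lemma 5.** *Let $|\mathbf x|\le\hat n$, and let $R,J$ be as in Algorithm 1. There is $\mathbf z\subseteq\mathbf x$ with the following property. For every $Z\subseteq\mathbf x$ with $|Z|\le R$, some $\mathbf z'\subseteq\mathbf x\setminus Z$ satisfies*
$$\mathbf z'\equiv\mathbf z\quad\text{and}\quad|\mathbf z'|\ge|\mathbf x|-8J\rho-R.$$

*Proof.* Apply Lemma 1(a) to the exchange relation with $p=1/(2J)$, and then apply Lemma 2. We obtain $K,D$ with $|K|+|D|\le8J\rho$. For each $g\in\mathbf x\setminus D$, a $p$-sample of $K\setminus\{g\}$ exchanges $g$ with probability at least $1/2$.

Independently give each record of $K$ a uniform color in $[J]$, and mark it with probability $1/2$. Let $C_j$ be the set of records of color $j$, and let $S_j\subseteq C_j$ be the marked ones. Say that color $j$ *serves* $g$ if
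$$(S_j\setminus\{g\})+g\equiv S'\quad\text{for some }S'\subseteq C_j\setminus\{g\}.$$

Fix $g\in\mathbf x\setminus D$. The set $S_j\setminus\{g\}$ is a $p$-sample of $K\setminus\{g\}$. Given $C_j$, it is also a uniform subset of $C_j\setminus\{g\}$. By Lemma 3(b), color $j$ serves $g$ with probability at least $1/2$.

Put $\phi_j=1/2$ if color $j$ serves $g$, and $\phi_j=1$ otherwise. We claim that
$$\mathbb E\prod_j\phi_j\le\prod_j\mathbb E\phi_j\le(3/4)^J.\tag4$$
This is an instance of negative association [DR98], and we verify it directly. Adding a record to a color cannot increase $\phi_j$: if the record is marked, add it to $S'$, and otherwise leave $S'$ unchanged.

Now change the experiment one record at a time, so that the record joins each color independently with probability $1/J$, with independent marks. Condition on all the other records. Let $c_j$ be the value of $\phi_j$ without this record. Let $c_j(1-\gamma_j)$ be its mean with the record, where $0\le\gamma_j\le1$. The conditional mean of $\prod_j\phi_j$ changes from
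$$\Big(1-\sum_j\frac{\gamma_j}J\Big)\prod_jc_j\qquad\text{to}\qquad\prod_j\Big(1-\frac{\gamma_j}J\Big)c_j,$$
which is at least as large. After all the changes, the colors are independent and have their original marginals. This proves (4).

By Markov's inequality, fewer than $2R$ colors serve $g$ with probability at most $4^R(3/4)^J<1/\hat n$. By a union bound, we can fix colors and marks so that every $g\in\mathbf x\setminus D$ is served by at least $2R$ colors. Define
$$\mathbf z=\big(\mathbf x\setminus(K\cup D)\big)\cup\bigcup_jS_j.$$

Let $|Z|\le R$. At most $R$ colors meet $Z$. So we can greedily assign to the records $g\in Z\cap\mathbf z$ distinct colors $j(g)$ that serve them and do not meet $Z$. The sets $S_{j(g)}\cup\{g\}$ are disjoint subsets of $\mathbf z$. Replace each of them by an equivalent subset of $C_{j(g)}$.

Since $\mathbf z\cap C_j=S_j$, no record is used twice. The resulting set $\mathbf z'$ is equivalent to $\mathbf z$, avoids $Z$, and contains $\mathbf x\setminus(K\cup D\cup Z)$. $\square$

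For admissible $\mathbf x$ we have $|\mathbf x|-8J\rho-R\ge\ell$. Lemma 5 then gives $\operatorname{depth}(\mathbf x,f(\mathbf z))=R$. Therefore
$$\Sigma_{\mathbf x}:=\sum_yW_{\mathbf x}(y)\ge e^{\epsilon R}-1\ge\hat N/\delta.\tag5$$
A value of positive weight is not blocked by the empty set, so it is the value of a subset of size at least $\ell$. By Lemma 3(a), there are at most $\hat N$ such values. In particular, Algorithm 1 is well defined.

**Flexible accuracy.** The mechanism drops at most $|\mathbf x|-\ell\le s+8J\rho+R$ records. When $\hat n\le2n$ we have $\hat N\le N^2$, so this is $O(\rho\epsilon^{-1}\log(nN/\delta))$.

**Differential privacy.** Let $\mathbf x$ and $\mathbf x+g$ be admissible. If $Z$ blocks $y$ in $\mathbf x+g$, then $Z\setminus\{g\}$ blocks it in $\mathbf x$. If $Z$ blocks $y$ in $\mathbf x$, then $Z\cup\{g\}$ blocks it in $\mathbf x+g$. So adding $g$ raises each depth by $0$ or $1$.

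Sum over the at most $\hat N$ values of positive weight for $\mathbf x+g$. For every event $\mathcal E$, we get
$$W_{\mathbf x}(\mathcal E)\le W_{\mathbf x+g}(\mathcal E)\le e^\epsilon W_{\mathbf x}(\mathcal E)+(e^\epsilon-1)\hat N\le e^\epsilon W_{\mathbf x}(\mathcal E)+2\delta\Sigma_{\mathbf x},$$
where the last step uses (5). In particular, $1\le\Sigma_{\mathbf x+g}/\Sigma_{\mathbf x}\le e^\epsilon+2\delta$. The output distributions $P$ on $\mathbf x$ and $Q$ on $\mathbf x+g$ thus satisfy
$$Q(\mathcal E)\le e^\epsilon P(\mathcal E)+2\delta,\qquad P(\mathcal E)\le(e^\epsilon+2\delta)Q(\mathcal E).$$
They are $(\epsilon,2\delta)$-close, and Theorem 1 follows. $\square$

### 5.3 Proof of Lemma 4 – Masking for Separative Statistics

We encode records by integer vectors and use an entropy increment argument, as in the study of random walks on groups [KV83].

Let $g_1,\dots,g_M$ be a ladder for masking. Independently label each term *in*, *out* or *free*, with probabilities $1/4$, $1/4$ and $1/2$. Include all the in terms, and include each free term $g_i$ according to a fair bit $\xi_i$. The included terms form a uniformly random subset.

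**Encoding the records.** Scan the sequence while maintaining a list $L^a$ for each statistic $f_a$. Append $g_i$ to $L^a$ if it is labeled in and the current $L^a$ does not exchange it with respect to $f_a$. Each list is a ladder, so $|L^a|\le\rho(f_a)$.

Call $i$ *fresh* if some current list fails to exchange $g_i$. This depends only on the earlier labels. A fresh term labeled in enlarges a list. Hence the expected number of fresh indices is at most $4\bar\rho$.

For a non-fresh $i$ and each $a$, choose subsets $A_i^a,A_i'^a$ of the current $L^a$ such that $A_i^a+g_i\equiv A_i'^a$ with respect to $f_a$. Use a fixed rule that depends only on the earlier labels. Let $v_i\in\{-1,0,1\}^{\bar\rho}$ be the concatenation of the vectors $\mathbf 1_{A_i'^a}-\mathbf 1_{A_i^a}$, with coordinates indexed by positions in the lists.

Let $V_i=\sum_j\xi_jv_j$, where $j$ ranges over the free, non-fresh indices up to $i$. Conditionally on the labels, put
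$$\tau_i=\begin{cases}1&\text{if }i\text{ is fresh},\\ \mathrm{TV}(V_{i-1},V_{i-1}+v_i)&\text{otherwise.}\end{cases}$$
The number $\tau_i$ depends only on the labels before $i$.

**Showing that $\mathbb E\tau_i>1/2$.** Fix labels before $i$ for which $i$ is not fresh. Also fix the bits of the earlier fresh terms. Let $C$ be the set of earlier terms whose inclusion is now certain. It contains all the current lists.

Suppose $P$ and $Q$ are sets of non-fresh terms with indices at most $i$, and their vectors have equal sums. We show that $C+P\equiv C+Q$.

Fix $a$ and work with the equivalence of $f_a$. Write $A_P=\sum_{j\in P}A_j^a$, and define $A'_P,A_Q,A'_Q$ similarly. Equality of the vector sums gives $A'_P+A_Q=A'_Q+A_P$ as multisets. Therefore
$$P+A_P+A_Q\equiv A'_P+A_Q=A'_Q+A_P\equiv Q+A_P+A_Q.$$
Add $L^a$ to both ends. Every element of $A_P+A_Q$ has another copy in $L^a$, so separativity lets us cancel these elements one at a time. We obtain $P+L^a\equiv Q+L^a$. Thus $C+P$ and $C+Q$ are equivalent for every $f_a$, and hence for $f$.

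Consequently, one function maps $V_{i-1}$ to the class of the included predecessors of $g_i$, and maps $V_{i-1}+v_i$ to that class with $g_i$ added. The conditional distributions of these two classes are within total variation distance $\tau_i$. For fresh $i$ this bound is trivial. Averaging over the conditioning, and using that the predecessors do not mask $g_i$, gives $\mathbb E\tau_i>1/2$.

**Bounding the length.** Condition on all the labels, and let $H$ denote entropy in nats. For a free, non-fresh $i$, the distribution of $V_i$ is the equal mixture of those of $V_{i-1}$ and $V_{i-1}+v_i$. These have the same entropy, and each is at distance $\tau_i/2$ from the mixture. Pinsker's inequality gives
$$H(V_i)-H(V_{i-1})=\tfrac12\mathrm{KL}(V_{i-1}\|V_i)+\tfrac12\mathrm{KL}(V_{i-1}+v_i\|V_i)\ge\tau_i^2/2.$$
At all other indices $V_i=V_{i-1}$. Moreover, $H(V_M)\le\bar\rho\ln(2M+1)$.

Each index is free with probability $1/2$, independently of the earlier labels. Taking expectations and adding the fresh indices yields
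$$\frac M4\le\sum_i\mathbb E\tau_i^2\le4\bar\rho\ln(2M+1)+4\bar\rho.$$
Hence $M=O(\bar\rho\log(2\bar\rho))$. $\square$

### 5.4 Proof of Theorem 2 – The Select-and-Thin Mechanism

We first show that many weak masks make a strong one. The proof combines Mineka's decomposition [Min73] with the privacy of binomial noise [DKMMN06]. It does not require cancellation.

**Lemma 6.** *Let $I,\Lambda\ge1$. Let $\nu$ be the distribution of a sum of independent, finitely supported random classes. Suppose that at least $3600I\Lambda$ of the summands have distributions $\pi$ with $\mathrm{TV}(\pi,\pi^g)\le3/4$. Then, for every event $\mathcal E$,*
$$|\nu^g(\mathcal E)-\nu(\mathcal E)|\le\nu(\mathcal E)/\sqrt I+5e^{-\Lambda}.$$

*Proof.* For such a distribution $\pi$, the measure $\zeta=\min(\pi,\pi^g)$ has mass at least $1/4$. On the support of $\pi$, define
$$\chi(y)=\pi(y)\,\frac{\zeta(y+g)}{\pi^g(y+g)}.$$
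Then $\chi\le\pi$ and $\chi^g=\zeta\le\pi$, so $\pi\ge(\chi+\chi^g)/2$. Thus, with probability at least $1/4$, the summand can be generated as $Y+\xi g$, where $\xi$ is a fair bit independent of $Y$.

Generate all the summands independently in this way, and let $M$ count the fair bits. Its mean is at least $900I\Lambda$. By the Chernoff bound, $M\ge450I\Lambda$ except with probability at most $e^{-\Lambda}$.

Condition on everything except the values of the bits, with $M\ge450I\Lambda$. The sum is $y+Zg$ for a fixed class $y$ and $Z\sim\mathrm{Bin}(M,1/2)$. Adding $g$ replaces $Z$ by $Z+1$. For integers $z$ with $|z-M/2|\le2\sqrt{M\Lambda}$,
$$\left|\frac{\Pr[Z+1=z]}{\Pr[Z=z]}-1\right|=\frac{|2z-M-1|}{M-z+1}\le\frac{5\sqrt{M\Lambda}}{M/4}\le\frac1{\sqrt I}.$$
By Hoeffding's inequality, each of $Z$ and $Z+1$ leaves this range with probability at most $2e^{-2\Lambda}$. Sum over the $z$ with $y+zg\in\mathcal E$, and average over the conditioning. $\square$

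Algorithm 2 runs for a fixed number $T'\le T$ of rounds. Its parameters satisfy $q_j\le1/2$ and $T\theta\le\delta$.

**Flexible accuracy.** Step 4 ensures that the mechanism drops at most
$$2h(T+1)=O(\mu T^2\Lambda^3/\epsilon^2)$$
records. For $\hat n\le2n$ this is $O(\mu\epsilon^{-2}\log^5(n/\delta))$. Lemma 4 gives the bound in terms of $\bar\rho$.

We also need to know that Step 4 rarely uses its second branch. Suppose $|X_j|\le n_j$, and fix the parts in round $j$. If the $F_{ji}$ were uniform subsets, Hoeffding's inequality would give $\Pr[|X_{j+1}|>3n_j/4]\le e^{-n_j/8}$. By (2), their actual joint distribution has density at most
$$\theta^{-\kappa J\mu/q_j}=e^{n_j/16}$$
with respect to the uniform one. So $|X_{j+1}|\le n_{j+1}$ except with probability at most $e^{-n_j/16}\le e^{-h/8}$.

Among the records selected in this round, Step 3 deletes at most $q_jn_j=h$ in expectation. It deletes more than $2h$ with probability at most $e^{-h/3}$. If neither failure occurs in any round, then fewer than $2h$ records are never selected, and at most $2hT$ are deleted. Thus, on an admissible input, the second branch has probability at most $2Te^{-h/8}\le2\delta$.

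**Differential privacy.** Let $\mathbf x$ and $\mathbf x+g$ be admissible. By the last bound, it suffices to show that the two distributions of the class of $\mathbf x'$ are $(O(\epsilon),O(\delta))$-close.

*The effect of $g$ on the other records.* Let $\omega$ list the parts $X_{ji}$ and the selected sets $F_{ji}$ of all rounds, restricted to the records of $\mathbf x$. Let $P$ be its distribution on input $\mathbf x$. Define
$$a_{ji}=\theta^{\Psi_{q_j}(F_{ji}+g)-\Psi_{q_j}(F_{ji})}\in\{\theta,1\},\qquad\bar a_{ji}=\mathbb E_P[a_{ji}\mid X_{ji}].$$

If $g$ joins part $i$ in round $j$, the normalizing constant of that part is multiplied by $1+\bar a_{ji}$. The probabilities of selecting $F_{ji}$ and $F_{ji}+g$ are then the old probability of $F_{ji}$ multiplied by $1/(1+\bar a_{ji})$ and $a_{ji}/(1+\bar a_{ji})$, respectively. Averaging over the part that $g$ joins, put
$$u_j=\frac1\kappa\sum_i\frac1{1+\bar a_{ji}},\qquad v_j=\frac1\kappa\sum_i\frac{a_{ji}}{1+\bar a_{ji}},\qquad U_j=u_1\cdots u_j\le1,$$
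with $U_0=1$.

Once $g$ is selected, it has no effect on later rounds. So on input $\mathbf x+g$, the probability of observing $\omega$ and selecting $g$ in round $j$ is $P(\omega)U_{j-1}v_j$. The probability of observing $\omega$ and never selecting $g$ is $P(\omega)U_{T'}$. The total probability of $\omega$ is therefore $P(\omega)w$, where, by telescoping,
$$w=U_{T'}+\sum_jU_{j-1}v_j=1+\sum_{j,i}\frac{U_{j-1}}\kappa\cdot\frac{a_{ji}-\bar a_{ji}}{1+\bar a_{ji}}.$$

Under $P$, reveal each round's parts and then its selected sets one at a time. The terms of the last sum are at most $\kappa T$ martingale differences, each conditionally confined to an interval of length $1/\kappa$. Hence $w\le T+1$ always, and the Azuma–Hoeffding inequality gives
$$P[|w-1|>\epsilon]\le2e^{-2\epsilon^2\kappa/T}\le2\theta.\tag6$$

*The contribution of $g$ itself.* Given $\omega$, let $\nu$ be the distribution of the class of the surviving records of $\mathbf x$. Put $c=\sum_jU_{j-1}v_j(1-q_j)$. On inputs $\mathbf x$ and $\mathbf x+g$, an event $\mathcal E$ has the respective probabilities
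$$p_0=\mathbb E_P[\nu(\mathcal E)],\qquad p_1=\mathbb E_P\big[(w-c)\nu(\mathcal E)+c\,\nu^g(\mathcal E)\big].\tag7$$

Fix $\omega$ with $|w-1|\le\epsilon$, and let $I$ count the pairs $(j,i)$ with $a_{ji}=1$. We have $c\le w\le2$ and $c\le\sum_jv_j\le I/\kappa+T\theta$. Thus
$$c\le\min\{2,I/\kappa\}+\delta.\tag8$$

By (3), each of these $I$ disjoint sets $F_{ji}$ contains $J$ disjoint subsets $L$ whose $2q_j$-samples mask $g$ with probability at least $1/2$. Deleting at rate $q_j$ is the same as drawing a $2q_j$-sample and deleting each sampled record with probability $1/2$. Conditioning on the sample gives
$$\mathrm{TV}(\nu_{L,q_j},\nu_{L,q_j}^g)\le\tfrac12\cdot\tfrac12+\tfrac12=\tfrac34.$$

If $I\ge1$, Lemma 6 therefore applies to $\nu$. Combine it with (8) and the inequality $\min\{2,I/\kappa\}\le\sqrt{2I/\kappa}$ to obtain
$$c\,|\nu^g(\mathcal E)-\nu(\mathcal E)|\le\sqrt{2/\kappa}\;\nu(\mathcal E)+10\theta+\delta\le2\epsilon\,\nu(\mathcal E)+11\delta.$$
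If $I=0$, the same final bound follows from (8) alone.

For these $\omega$, the two integrands in (7) differ by at most $3\epsilon\,\nu(\mathcal E)+11\delta$. For all other $\omega$, they differ by at most $T+1$. By (6),
$$|p_1-p_0|\le3\epsilon p_0+11\delta+2\theta(T+1)\le3\epsilon p_0+15\delta.$$
Since $\epsilon\le1/6$, the two distributions are $(6\epsilon,30\delta)$-close, and Theorem 2 follows. $\square$

### 5.5 Proof of Theorem 3 – Lower Bounds

Both parts use the standard fact that an event that is impossible without a record has probability at most $\delta$ with it. Fix an $(\epsilon,\delta)$-DP mechanism that, on inputs of size at most $n$, always returns the value of a subset.

(a) Let $\mathbf x$ consist of a ladder $g_1,\dots,g_M$, where $M=\min\{n,\rho(f)\}$. Let $\mathcal E_i$ be the set of values of the subsets with largest index $i$, and let $\mathcal E_0=\{f(\emptyset)\}$. These sets are disjoint. Indeed, by mergeability, a value in $\mathcal E_i\cap\mathcal E_j$ with $j<i$ would show that the predecessors of $g_i$ exchange it.

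The event $\mathcal E_i$ is impossible on $\mathbf x\setminus\{g_i\}$, so it has probability at most $\delta$ on $\mathbf x$. The output on $\mathbf x$ is therefore $f(\emptyset)$ with probability at least $1-M\delta>0$. Only the empty subset has this value, so $m^*(f)\ge M$.

(b) Let $\mathbf x$ contain $u$ copies of each term of the strict ladder, and define $\mathcal E_i$ as before. Strictness makes these sets disjoint. Deleting the $u$ copies of $g_i$ makes $\mathcal E_i$ impossible. Applying the privacy inequality $u$ times bounds its probability on $\mathbf x$ by
$$\delta\,\frac{e^{\epsilon u}-1}{e^\epsilon-1}\le\frac{\sqrt\delta}\epsilon\le\frac1{3\sigma}.$$
With probability at least $2/3$, the output is therefore $f(\emptyset)$, which requires dropping all $\sigma u$ records. $\square$
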